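\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cmm}{\textsc{Max-Max}}
\newcommand{\cms}{\textsc{Max-Sum}}
\newcommand{\csm}{\textsc{Sum-Max}}
\newcommand{\css}{\textsc{Sum-Sum}}
\newcommand{\tp}{\operatorname{top}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\title{One Ranking for All Symmetric Norms: Optimal Compatibility\\ for Metric Committee Selection and $k$-Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider choosing $k$ of $m$ facilities, or committee members, for $n$ clients in an arbitrary metric space. An objective applies one monotone symmetric norm to each client's $k$ distances, and a second one to the resulting $n$ client costs. We give a deterministic $O(nm)$-time rule which sees only the clients' ordinal preferences and outputs one ranking of the facilities. For every $k$, the first $k$ facilities are a $3$-approximation for all of these objectives simultaneously. The factor $3$ is optimal for every $k$, even if all distances are known. Over all $k$, it remains optimal if lotteries are allowed, or if a single committee has to serve only the two objectives \csm\ and \cms. If each client instead uses its own unknown norm, normalized to a common scale, the same committees are a $3$-approximation for the total cost and a $5$-approximation for the maximum cost. Both constants are optimal, over all $k$, for deterministic ordinal rules. The main tool is a two-sided generalization of the ranking-matching lemma, in which one matching of the clients certifies an entire committee.
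\end{abstract}

\section{Introduction}

In metric facility location, a set $\C$ of $n$ clients and a set $\F$ of $m$ possible facilities lie in a space with distance function $d$, and $k$ of the facilities must be selected. Reading voters for clients and candidates for facilities gives committee selection in the spatial model of voting. We therefore call a $k$-element subset of $\F$ a \emph{committee}. Our concern is with applications in which all $k$ choices affect every client, as the members of a governing board do.

Evaluating a committee takes two decisions: how a client combines its $k$ distances, and how society combines the $n$ client costs. Han and Anshelevich \cite{HA} asked how much these decisions matter. Using either the sum or the maximum at each level gives four objectives, and they proved that the optimum of one of them is within a factor $3$ for all four. They left open whether this factor is needed and how far the phenomenon extends to other objectives. Their committee is also computed from the exact distances, whereas an election normally reveals only rankings. We study the following much larger family of objectives, and we use rankings only.

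\begin{definition}\label{def:obj}
Let $g:\mathbb{R}_{\ge0}^k\to\mathbb{R}_{\ge0}$ be nondecreasing and symmetric (invariant under permuting coordinates), and let $h$ be a monotone symmetric norm on $\mathbb{R}^n$. The \emph{individual cost} of client $i$ for committee $A$, and the \emph{objective} defined by $h$ and $g$, are
\[
f(i,A)=g\big((d(i,a))_{a\in A}\big),\qquad c_{h,g}(A)=h\big((f(i,A))_{i\in\C}\big).
\]
A committee $A$ is an \emph{$\alpha$-approximation} for an objective $c$ if $c(A)\le\alpha\, c(O)$ for every committee $O$ of the same size. A family of objectives is \emph{$\alpha$-compatible} if every instance has a committee that is an $\alpha$-approximation for all of them.
\end{definition}

The objectives of \cite{HA} are \css, \csm, \cms\ and \cmm, where the first word names $h$ and the second names $g$. Other standard choices at either level are the $\ell_p$ norms and the \emph{$l$-centrum} norm, which adds the $l$ largest coordinates. Another standard individual cost is the \emph{$q$-cost}, the distance to the $q$-th closest member \cite{CSV}.

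\begin{definition}
Each client $i$ reports a strict ranking $\succ_i$ of $\F$. We write $a\succeq_i b$ if $a\succ_i b$ or $a=b$. The metric $d$ is \emph{consistent} with the rankings if $a\succeq_i b$ implies $d(i,a)\le d(i,b)$. An \emph{ordinal} rule sees the rankings but not $d$. It has \emph{distortion} at most $\alpha$ for an objective if its output is an $\alpha$-approximation under every consistent metric.
\end{definition}

An ordinal rule that must serve many objectives is missing two pieces of information: the metric and the objective. Either one can cost a factor of $3$ by itself. We show that together they cost no more than that.

\subsection{Our Contributions}

Our main result is Theorem \ref{thm:main}.

\begin{quote}
\emph{From the clients' rankings alone, one can compute in time $O(nm)$ an ordering $w_1,\dots,w_m$ of the facilities with the following property. For every $k$, every consistent metric, and all monotone symmetric norms $g$ and $h$, the committee $\{w_1,\dots,w_k\}$ is a $3$-approximation for $c_{h,g}$.}
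\end{quote}

The rule is deterministic, takes time linear in its input, and is not told $k$, $g$ or $h$. The theorem also covers every nondecreasing symmetric $g$ that obeys the triangle inequality of \cite{HA} in all metric spaces, such as the $q$-costs with $q>k/2$. Table \ref{tab:results} compares our guarantees with the earlier ones known to us.

\begin{table}[t]
\centering\small
\begin{tabular}{|p{4.4cm}|p{5.3cm}|p{4.9cm}|}
\hline
Objectives & Earlier guarantee & This paper (one ordinal ranking)\\ \hline
The four sum/max objectives & $3$, using distances \cite{HA} & $3$\\ \hline
$g=$ sum, all $l$-centrum $h$ & $5$, ordinal \cite{GHK,GHS} & $3$\\ \hline
$q$-costs with $q>k/2$ & $3$, ordinal, with a separate committee for each $q$ \cite{CSV,HA} & $3$, one committee\\ \hline
All monotone symmetric norms $g$ and $h$ & $3$, ordinal, for $k=1$ \cite{GHS} & $3$ for every $k$, optimal even with distances\\ \hline
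Total cost, clients with different individual costs & $3-2/k$ for average and maximum, using distances \cite{GA} & $3$ for all normalized monotone symmetric norms\\ \hline
\end{tabular}
\caption{Simultaneous approximation factors.}
\label{tab:results}
\end{table}

\begin{description}
\item[A two-sided matching lemma.] Distortion $3$ for a single winner is certified by a perfect matching of the clients \cite{GHS}. Electing winners one after another gives a different matching for each member. A client who cares about its worst member then pays for the worst of these matchings. This loss is real: repeating Plurality Veto, or any rule that respects a majority of first-place votes, has distortion at least $5-6/k$ for \csm\ when $k\ge4$ (Theorem \ref{thm:recursive}). Lemma \ref{lem:matching} shows that the committee can be chosen so that \emph{one} matching compares every member with every non-member.

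\item[Optimality.] For every $k$, no factor below $3$ is possible even with known distances (Theorem \ref{thm:everyk}). As $k$ grows, the same holds for the single pair \csm\ and \cms\ (Theorem \ref{thm:pair}), which closes the gap $[1+\sqrt2,3]$ of \cite{HA}. As $k$ grows, it also holds for lotteries that must serve all norms in expectation (Theorem \ref{thm:lottery}).

\item[Clients with different costs.] Suppose each client has its own monotone symmetric norm, unknown to the rule and equal to $1$ on the all-ones vector. The same committees have distortion $3$ for the total cost and $5$ for every $h$. For deterministic ordinal rules, the first bound is optimal for every $k$, and the second is optimal for $h=\max$ as $k$ grows (Section \ref{sec:mixed}).

\item[Constrained committees.] If the committee must be a basis of a matroid, greedy selection along the same ranking has distortion $3$ for \css, \csm\ and \cmm, and at most $5$ for every pair of monotone symmetric norms (Section \ref{sec:matroid}). We do not know whether this $5$ is optimal.
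\end{description}

Appendix \ref{app:pairs} settles two more of the pairs left open in \cite{HA}, for known distances.

\subsection{Related Work}

Han, Jerrett and Anshelevich \cite{HJA} studied simultaneous approximation of $l$-centrum objectives for one facility. They obtained the factor $1+\sqrt2$ for two objectives, and factors approaching $3$ for many. Han and Anshelevich \cite{HA} moved to $k$ facilities, and their paper is our starting point. Gruszecki and Anshelevich \cite{GA} let average-type and maximum-type clients coexist, and proved a factor $3-2/k$ for the total cost when locations are known. None of these results, ours included, applies when clients care only about their closest facility. For that cost the total and the maximum are not compatible within any constant \cite{AS}.

Metric distortion was introduced in \cite{ABEPS}, together with the lower bound $3$ for deterministic single-winner rules. Munagala and Wang \cite{MW} and Kempe \cite{Kempe} reduced the upper bound $3$ to the existence of certain matchings. Gkatzelis, Halpern and Shah \cite{GHS} then proved it, for all $l$-centrum objectives at once, through their ranking-matching lemma. Plurality Veto, due to Kizilkaya and Kempe \cite{KK}, gives a short algorithmic proof of that lemma.

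For committees, earlier ordinal guarantees fix the individual cost in advance. When $g$ is the sum, Goel, Hulett and Krishnaswamy \cite{GHK} showed that repeating a single-winner rule preserves its distortion for \css\ and loses at most an additive $2$ for the $l$-centrum objectives. With \cite{GHS} this gives the bound $5$ in Table \ref{tab:results}. Kizilkaya, Aggarwal and Micha \cite{KAM} used recursive rules to obtain rankings of distortion $3$ for position-weighted total cost, when the weights are known or shared. Additive costs on the line are studied in \cite{BKSS}.

Caragiannis, Shah and Voudouris \cite{CSV} obtained distortion $3$ for each $q$-cost with $q>k/2$ by treating committees as single candidates. Running Plurality Veto on the clients' favorite committees makes this efficient; see \cite{KK} and \cite[Appendix B]{HA}, where it is stated for any fixed cost obeying a triangle inequality. That rule needs each client to compare committees under $g$, so its output depends on $g$. Rankings of facilities determine these comparisons for $q$-costs, but not for the sum or the other $\ell_p$ norms with $p<\infty$.

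Our algorithm reassigns clients along cycles. This device is borrowed from top trading cycles \cite{SS} and envy-cycle elimination \cite{LMMS}. The final charging step in Theorem \ref{thm:main} is the one used for a single winner in \cite{GHS}.

\section{Individual Costs for Multiple Facilities}\label{sec:costs}

Distinct points may be at distance zero throughout, so several facilities can share a location. The following condition is Inequality (1) of \cite{HA}, required in every space.

\begin{definition}
A nondecreasing symmetric function $g:\mathbb{R}_{\ge0}^k\to\mathbb{R}_{\ge0}$ is \emph{admissible} if, in every metric space, its individual cost $f$ satisfies
\begin{equation}\label{eq:tri}
f(i,A)\le f(i,B)+f(j,B)+f(j,A)
\end{equation}
for all points $i,j$ and all $k$-element sets $A,B$.
\end{definition}

The costs named in the introduction are admissible. The cases of the sum and the maximum appear in \cite{HA}, and that of the $q$-cost in \cite{CSV}.

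\begin{lemma}\label{lem:examples}
Every monotone symmetric norm is admissible, and so is the $q$-cost for $q>k/2$.
\end{lemma}
\begin{proof}
Write $A=\{a_1,\dots,a_k\}$ and $B=\{b_1,\dots,b_k\}$. For each $t$ we have $d(i,a_t)\le d(i,b_t)+d(j,b_t)+d(j,a_t)$. For a norm, \eqref{eq:tri} follows by monotonicity and subadditivity.

For the $q$-cost, $f(i,A)\le d(i,j)+f(j,A)$. Since $q>k/2$, some member of $B$ is among the $q$ closest members for both $i$ and $j$. Hence $d(i,j)\le f(i,B)+f(j,B)$.
\end{proof}

We use admissibility only through the next lemma.

\begin{lemma}\label{lem:transfer}
Let $g$ be admissible, let $i,j$ be clients, and let $\phi:A\to B$ be a bijection between committees such that $d(i,a)\le d(i,j)+d(j,\phi(a))$ for all $a\in A$. Then $f(i,A)\le f(i,B)+2f(j,B)$.
\end{lemma}
\begin{proof}
For each $b\in B$, attach a new point $b'$ to $j$ as a leaf, by an edge of length $d(j,b)$. This extends the metric. Let $B'$ be the set of new points. Then $f(j,B')=f(j,B)$. Also $d(i,b')=d(i,j)+d(j,b)$, so monotonicity and symmetry give $f(i,A)\le f(i,B')$. By \eqref{eq:tri} in the extended space,
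\[
f(i,B')\le f(i,B)+f(j,B)+f(j,B')=f(i,B)+2f(j,B).\qedhere
\]
\end{proof}

\section{3-Compatibility from Rankings Alone}\label{sec:main}

\subsection{A Two-Sided Matching Lemma}

The following statement involves no metric. Its case $p=1$ says that some facility $w_1$ and some permutation $\pi$ satisfy $w_1\succeq_i(\text{the favorite of }\pi(i))$ for all $i$. That case is the form of the ranking-matching lemma \cite{GHS} which yields single-winner distortion $3$.

\begin{lemma}\label{lem:matching}
For any rankings $(\succ_i)_{i\in\C}$ there is an ordering $w_1,\dots,w_m$ of $\F$ with the following property. For each $p\in\{1,\dots,m\}$ there are a permutation $\pi_p$ of $\C$ and facilities $v_p(i)$, $i\in\C$, such that
\begin{equation}\label{eq:twosided}
w_s\ \succeq_i\ v_p(i)\ \succeq_{\pi_p(i)}\ w_t\qquad\text{for all } i\in\C \text{ and all } s\le p\le t .
\end{equation}
\end{lemma}

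\begin{proof}
We describe a procedure, which we call \textsc{Partner Trading}. It maintains a list $W$ of elected facilities, a permutation $\pi$ of $\C$, and a facility $v(i)$ for each client $i$. We call $\pi(i)$ the \emph{partner} of $i$ and $v(i)$ the \emph{cutoff} of $i$. A cutoff may be elected or unelected. Let $\tp(j)$ be the favorite of client $j$ in the current set $\F\setminus W$. Client $i$ \emph{blocks} facility $a$ if $v(i)\succ_i a$.

Initially $W$ is empty, $\pi(i)=i$ and $v(i)=\tp(i)$. While $W\ne\F$, perform any available step of the following two kinds.
\begin{description}
\item[Elect.] Take a facility $a\notin W$ that no client blocks, and append it to $W$. Partners and cutoffs do not change.
\item[Trade.] Take distinct clients $i_1,\dots,i_r$, with $r\ge1$ and current partners $j_s=\pi(i_s)$, such that $i_{s+1}$ blocks $\tp(j_s)$ for every $s$ (indices modulo $r$). For every $s$, set $\pi(i_{s+1})=j_s$ and $v(i_{s+1})=\tp(j_s)$.
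\end{description}

\emph{Some step is always available.} If no facility can be elected, then for each client $i$ some client $\beta(i)$ blocks $\tp(\pi(i))$. The map $\beta:\C\to\C$ has a cycle, possibly of length one, and this cycle is a trade.

\emph{The procedure terminates.} A trade moves the cutoff of each participant strictly down that participant's ranking, since the new cutoff was blocked. Cutoffs change in no other way. So each client takes part in at most $m-1$ trades, and there are $m$ elections.

\emph{Two invariants hold throughout.} A trade permutes the partners of its participants, so $\pi$ remains a permutation. We claim that for every client $i$,
\begin{enumerate}
\item[(I1)] $w\succeq_i v(i)$ for all $w\in W$;
\item[(I2)] $v(i)\succeq_{\pi(i)} a$ for all $a\notin W$.
\end{enumerate}
Both hold initially. An election preserves (I1) because the new member is unblocked. It preserves (I2) because $\F\setminus W$ shrinks. A trade preserves (I1) because cutoffs only move down. It preserves (I2) because each participant ends with $v(i)=\tp(\pi(i))$, and the other clients are unchanged.

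Let $w_1,\dots,w_m$ be the order of election. Let $\pi_p$ and $v_p$ be the partners and cutoffs at the moment $w_p$ is elected. Invariant (I1) just after this election is the left relation in \eqref{eq:twosided}. Invariant (I2) just before it is the right relation.
\end{proof}

\begin{lemma}\label{lem:time}
\textsc{Partner Trading} can be implemented deterministically in time $O(nm)$.
\end{lemma}
\begin{proof}
First tabulate the position of each facility in each ranking, so that comparisons take constant time. Keep a stack of distinct clients $i_1,\dots,i_r$ in which $i_{s+1}$ blocks $\tp(\pi(i_s))$ for all $s<r$. Whenever the stack is empty, push the first client. In each iteration, look for a client $i$ who blocks $a=\tp(\pi(i_r))$.
\begin{itemize}
\item If there is none, elect $a$ and empty the stack.
\item If $i$ is not on the stack, push $i$.
\item If $i=i_s$, trade along $i_s,\dots,i_r$ and pop these clients. The clients left on the stack keep their partners and cutoffs, so the stack property is preserved.
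\end{itemize}
Trades pop at most $n(m-1)$ clients in total, and elections pop at most $nm$. Every iteration pushes or pops, so the iterations and trades take time $O(nm)$, apart from finding blockers and favorites.

A client who does not block $a$ will never block it later. Hence one forward-moving pointer into the list of clients serves all searches for blockers of $a$. Likewise, one forward-moving pointer into $\succ_j$ serves all evaluations of $\tp(j)$. These pointers advance $O(nm)$ times in total.
\end{proof}

\subsection{From the Matching to the Objectives}

For the rest of the paper, $w_1,\dots,w_m$ and $\pi_1,\dots,\pi_m$ are those of Lemma \ref{lem:matching}, and $W_k=\{w_1,\dots,w_k\}$.

\begin{corollary}\label{cor:metric}
Let $d$ be consistent with the rankings, let $s\le p\le t$, let $i\in\C$, and let $j=\pi_p(i)$. Then
\[
d(i,w_s)\le d(i,j)+d(j,w_t).
\]
\end{corollary}
\begin{proof}
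With $v=v_p(i)$, relation \eqref{eq:twosided} gives $d(i,w_s)\le d(i,v)\le d(i,j)+d(j,v)\le d(i,j)+d(j,w_t)$.
\end{proof}

\begin{theorem}\label{thm:main}
\textsc{Partner Trading} is a deterministic ordinal rule that runs in time $O(nm)$. For every $1\le k\le m$, every consistent metric, every admissible $g$, and every committee $O$ of size $k$,
\begin{equation}\label{eq:pointwise}
f(i,W_k)\le f(i,O)+2f(\pi_k(i),O)\qquad\text{for all } i\in\C .
\end{equation}
Consequently $W_k$ is a $3$-approximation for $c_{h,g}$, simultaneously for all admissible $g$ and all monotone symmetric norms $h$.
\end{theorem}
\begin{proof}
The running time is Lemma \ref{lem:time}. Let $\phi:W_k\to O$ be a bijection that fixes every element of $W_k\cap O$. Fix $i$ and put $j=\pi_k(i)$. We claim that
\[
d(i,w)\le d(i,j)+d(j,\phi(w))\qquad\text{for all } w\in W_k .
\]
If $w\in O$, this is the triangle inequality. Otherwise $\phi(w)=w_t$ for some $t>k$, and it is Corollary \ref{cor:metric} with $p=k$. Lemma \ref{lem:transfer} now gives \eqref{eq:pointwise}.

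Since $\pi_k$ is a permutation and $h$ is a monotone symmetric norm,
\[
c_{h,g}(W_k)\le h\big((f(i,O))_{i}\big)+2h\big((f(\pi_k(i),O))_{i}\big)=3\,c_{h,g}(O).\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The first three bounds in this section each concern one fixed metric, so they apply even to rules that know all distances. Note that any choice of client--facility distances in $[1,3]$ extends to a metric, by placing all other pairs at distance $2$. When only the values $1$ and $3$ occur, we call a facility \emph{far} from a client if their distance is $3$.

\subsection{\csm\ and \cms}

\begin{theorem}\label{thm:pair}
For every $\varepsilon>0$ and all sufficiently large $k$, there is an instance in which no committee is a $(3-\varepsilon)$-approximation for both \csm\ and \cms.
\end{theorem}
\begin{proof}
Fix $\delta\in(0,1)$ and an integer $r$ with $(1-\delta)^r\le\delta$. Let $\F$ consist of two disjoint sets $A$ and $B$ of size $k$. For each tuple in $B^r$, create a client whose far facilities are the entries of the tuple. Add one client $z$ whose far facilities are those of $A$. Then
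\[
\csm(A)=k^r+3,\qquad \cms(B)\le k+2r .
\]
Let $W$ be any committee. If $|W\cap B|\le\delta k$, then client $z$ shows that $\cms(W)\ge(3-2\delta)k$. Otherwise at most a fraction $(1-\delta)^r\le\delta$ of the tuples avoid $W$, so $\csm(W)\ge(3-2\delta)k^r$. In both cases the lower bound on the ratio tends to $3-2\delta$ as $k\to\infty$. Take $\delta<\varepsilon/2$.
\end{proof}

\subsection{Every Committee Size}

With more objectives, $k$ need not be large. The instance below uses the $l$-centrum objectives studied in \cite{HJA}.

\begin{theorem}\label{thm:everyk}
For every $k\ge1$ and $\varepsilon>0$, there is an instance in which no committee is a $(3-\varepsilon)$-approximation for all objectives with $g=\max$ and $h$ an $l$-centrum norm.
\end{theorem}
\begin{proof}
Fix integers $N,R\ge2$. Put $\gamma=3^{-1/(N-1)}$ and $\lambda_r=3\gamma^{r-1}$, so that $3=\lambda_1>\dots>\lambda_N=1$. Build a graph with vertices $x_1,\dots,x_N$, each holding $k$ facilities, and vertices $y_1,\dots,y_N$, where $y_s$ holds $R^s$ clients. Join $x_r$ to $y_s$ by an edge of length $\lambda_r$ whenever $r\le s$, and use shortest-path distances. The walk $y_s,x_1,y_N,x_r$ shows that all client--facility distances are at most $9$.

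Let $\Phi_s$ be the average of the $R^s$ largest individual costs. Under the committee located at $x_s$, the clients at $y_s,\dots,y_N$ have cost at most $\lambda_s$. There are fewer than $R^s/(R-1)$ other clients. So the optimum of $\Phi_s$ is at most $\lambda_s(1+9/(R-1))$.

Now take any committee, and let one of its members be at $x_r$. If $r=1$, then $\Phi_N\ge3=3\lambda_N$, since every edge at $x_1$ has length $3$. If $r\ge2$, then any path from $y_{r-1}$ to $x_r$ first enters and leaves some $x_u$ with $u\le r-1$, and finally enters $x_r$. Hence $\Phi_{r-1}\ge2\lambda_{r-1}+\lambda_r=(2+\gamma)\lambda_{r-1}$. In either case some ratio is at least $(2+\gamma)/(1+9/(R-1))$, which tends to $3$ as $N,R\to\infty$.
\end{proof}

\subsection{Lotteries}

\begin{theorem}\label{thm:lottery}
For every $\varepsilon>0$ there are a committee size $k$, an instance, and finitely many objectives, each with $l$-centrum norms at both levels, with the following property. For every probability distribution over committees, one of the objectives has expected value more than $3-\varepsilon$ times its optimum.
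\end{theorem}
\begin{proof}
Fix integers $N\ge2$ and $R\ge3$. Put $k=4NR^N$ and $q_r=R^{N+1-r}$ for $1\le r\le N$. Let $\F$ consist of disjoint sets $X_1,\dots,X_N$ of size $k$. The clients form groups $G_1,\dots,G_N$ with $|G_r|=LR^r$. The far facilities of a client in $G_r$ form a subset of $\F\setminus X_r$ of size $4Nq_r\le k$. We choose $L$ so that all such subsets can occur equally often in $G_r$, and let them do so.

In objective $\Phi_r$, the individual cost is the average of the $q_r$ largest distances, and $h$ is the average of the $|G_r|$ largest costs. Consider the committee $X_r$. Clients of $G_r$ have cost $1$. A client of a later group has at most $4Nq_r/R$ far facilities, and so has cost at most $1+8N/R$. The earlier groups contain fewer than $|G_r|/(R-1)$ clients, each of cost at most $3$. Therefore
\[
\Phi_r(X_r)\le 1+\frac{8N}{R}+\frac{2}{R-1}.
\]

Next let $W$ be a committee with $|W\cap X_r|\le k/2$. Let $Z$ count the members of $W$ that are far from a uniformly random client of $G_r$. Then $Z$ is hypergeometric, with mean
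\[
\mu\ge 4Nq_r\cdot\frac{k/2}{(N-1)k}\ge 2q_r\ge 2R
\]
and variance at most $\mu$. Chebyshev's inequality gives $\Pr[Z<q_r]\le4/\mu\le2/R$. A client with $Z\ge q_r$ has cost $3$, so $\Phi_r(W)\ge3(1-2/R)$.

A committee has more than half of its members in at most one $X_r$. So for any distribution there is an $r$ with $\Pr[\,|W\cap X_r|>k/2\,]\le1/N$. For this $r$,
\[
\mathbb{E}[\Phi_r(W)]\ge3(1-1/N)(1-2/R).
\]
Choose $N$ large and then $R$ large.
\end{proof}

\subsection{Repeating a Single-Winner Rule}

The rules of \cite{GHK,KAM} run a single-winner rule, delete the winner, and repeat. Call a rule \emph{majority-consistent} if it selects any facility ranked first by more than half of the clients. Copeland and Plurality Veto are examples. Repeating such a rule cannot give Theorem \ref{thm:main}.

\begin{theorem}\label{thm:recursive}
For $k\ge4$, repeating a majority-consistent rule $k$ times has distortion at least $5-6/k$ for \csm.
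\end{theorem}
\begin{proof}
Place a set $Y$ of $k$ facilities, together with $k-3$ clients, at a point $y$. Add facilities $X=\{x_1,\dots,x_k\}$ and clients $1,\dots,k$. Join client $s$ by unit edges to $y$ and to every $x_t$ with $t\ne s$, and use shortest-path distances. Then $d(s,x_s)=3$ and $d(y,x_t)=2$. All clients break ties in the order $x_1,\dots,x_k,Y$.

Once $x_1,\dots,x_{t-1}$ are deleted, $x_t$ is ranked first by the $k-1$ clients $s\ne t$. They are a strict majority of the $2k-3$ clients, so the rule selects $X$. Finally, $\csm(X)=3k+2(k-3)=5k-6$, while $\csm(Y)=k$.
\end{proof}

\section{Further Guarantees of the Same Ranking}

We use one standard fact in this section. If $\bar x$ is the mean of the coordinates of $x$ and $\mathbf 1$ is the all-ones vector, then every symmetric norm satisfies
\begin{equation}\label{eq:mean}
\|\bar x\mathbf 1\|\le\|x\|,
\end{equation}
because $\bar x\mathbf 1$ is the average of the cyclic shifts of $x$.

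\subsection{Clients with Different Costs}\label{sec:mixed}

Suppose now that client $i$ evaluates committees with its own monotone symmetric norm $g_i$, which the rule does not know. To put the clients on a common scale, assume $g_i(\mathbf 1)=1$. Write $f_i(A)=g_i\big((d(i,a))_{a\in A}\big)$. The cost model of \cite{GA} is the case in which each $g_i$ is the average or the maximum.

\begin{theorem}\label{thm:mixed}
For every $k$, every consistent metric, and all such norms $(g_i)_{i\in\C}$, the committee $W_k$ is a $3$-approximation for $\sum_i f_i$. It is a $5$-approximation for $h\big((f_i)_{i\in\C}\big)$ for every monotone symmetric norm $h$.
\end{theorem}
\begin{proof}
Fix a committee $O$ and put $x_i=f_i(O)$. By \eqref{eq:mean}, $x_i$ is at least the average distance from $i$ to $O$. Averaging the triangle inequality over $O$ therefore gives
\begin{equation}\label{eq:clients}
d(i,j)\le x_i+x_j\qquad\text{for all } i,j\in\C .
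\end{equation}
Define
\[
\rho_i=\min_{t\ge k}d(i,w_t),\qquad e_i=d(i,\pi_k(i))+\rho_{\pi_k(i)}-\rho_i .
\]
Since $|\rho_i-\rho_j|\le d(i,j)$ for all $i,j$, we have $0\le e_i\le2d(i,\pi_k(i))$.

Let $\phi:W_k\to O$ be a bijection fixing every element of $W_k\cap O$. If $w\in W_k\setminus O$, then $\phi(w)\notin W_k$, and Corollary \ref{cor:metric} gives
\[
d(i,w)\le d(i,\pi_k(i))+\rho_{\pi_k(i)}=\rho_i+e_i\le d(i,\phi(w))+e_i .
\]
If $w\in W_k\cap O$, then $d(i,w)\le d(i,\phi(w))+e_i$ holds because $e_i\ge0$. Applying $g_i$ yields
\[
f_i(W_k)\le x_i+e_i .
\]
When we sum over $i$, the terms $\rho$ cancel because $\pi_k$ is a permutation. With \eqref{eq:clients} we get $\sum_ie_i=\sum_i d(i,\pi_k(i))\le2\sum_ix_i$, which proves the first claim. For the second, $e_i\le2d(i,\pi_k(i))$ and \eqref{eq:clients} give $f_i(W_k)\le3x_i+2x_{\pi_k(i)}$. Now apply $h$.
\end{proof}

\begin{theorem}
For every $k$, a deterministic rule that sees only $k$ and the rankings has distortion at least $3$ for $\sum_if_i$ and at least $5k/(k+2)$ for $\max_if_i$. This holds with two clients on a line, each using the average or the maximum.
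\end{theorem}
\begin{proof}
The first bound uses the example of \cite{ABEPS} with $k$ copies of each facility. Let $\F=X\cup Y$ with $|X|=|Y|=k$. Client $1$ ranks $X$ above $Y$, client $2$ ranks $Y$ above $X$, and both use the maximum. By symmetry, assume that the chosen committee meets $X$. Place $X$ at $0$, client $1$ at $1$, and both client $2$ and $Y$ at $2$. The chosen committee has total cost $3$, and $Y$ has total cost $1$.

For the second bound, let $\F=K\cup\{a_1,a_2\}$ with $|K|=k-1$. Client $i$ ranks $K$ first, then $a_i$, then $a_{3-i}$. The chosen committee contains $a_1$ or $a_2$, and by symmetry we may assume it contains $a_1$. Place $a_2$ at $-1$, client $2$ at $0$, $K$ at $1$, client $1$ at $2$, and $a_1$ at $5$. This is consistent with the rankings. Let client $1$ use the average and client $2$ the maximum. Client $2$ pays $5$ for the chosen committee. For $K\cup\{a_2\}$, the two clients pay $(k+2)/k$ and $1$.
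\end{proof}

\subsection{Matroid Constraints}\label{sec:matroid}

A town may need exactly one facility of each type, and a board may have a quota for each region. In both cases the feasible committees are the bases of a matroid on $\F$. The \emph{greedy basis} is obtained by scanning $w_1,\dots,w_m$ and keeping each facility that preserves independence. The ranking does not depend on the matroid. Here all clients again share one $g$.

\begin{theorem}
Fix a matroid of rank $k\ge1$ on $\F$ and a consistent metric. Let $B$ be the greedy basis and let $O$ be any basis. Then $c_{h,g}(B)\le\alpha\,c_{h,g}(O)$ in each of the following cases.
\begin{enumerate}
\item $\alpha=3$, $h$ is the sum, and $g=\sum_{q=1}^k\lambda_q\cdot(q\text{-cost})$ with $0\le\lambda_1\le\dots\le\lambda_k$.
\item $\alpha=3$, $h$ is any monotone symmetric norm, and $g$ is a $q$-cost with $q>k/2$.
\item $\alpha=5$, and $g$ and $h$ are any monotone symmetric norms.
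\end{enumerate}
\end{theorem}
\begin{proof}
List $B$ as $b_q=w_{p_q}$ and $O$ as $o_q=w_{t_q}$, with $p_1<\dots<p_k$ and $t_1<\dots<t_k$. The scan keeps a maximal independent subset of each prefix, and $W_{t_q}$ has rank at least $q$. Hence $p_q\le t_q$.

Write $\sigma_q=\pi_{p_q}$, and let $d_q(i,A)$ denote the $q$-cost. Corollary \ref{cor:metric} with $p=p_q$ and $j=\sigma_q(i)$ gives
\begin{equation}\label{eq:matroid}
d_q(i,B)\le\max_{u\le q}d(i,b_u)\le d(i,j)+\min_{u\ge q}d(j,o_u)\le d(i,j)+d_q(j,O).
\end{equation}
The last step holds because the minimum ranges over $k-q+1$ members of $O$.

In case 1, scale so that $\sum_q\lambda_q=1$ (the case $g=0$ is trivial). The larger distances receive the larger weights, so $f(i,O)$ is at least the average distance from $i$ to $O$. Thus $d(i,j)\le f(i,O)+f(j,O)$. Summing \eqref{eq:matroid} over $i$ gives
\[
\sum_id_q(i,B)\le2\sum_if(i,O)+\sum_id_q(i,O).
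\]
Multiply by $\lambda_q$ and sum over $q$.

In case 2, we have $d(i,j)\le f(i,O)+f(j,O)$ as in Lemma \ref{lem:examples}. So \eqref{eq:matroid} gives $f(i,B)\le f(i,O)+2f(\sigma_q(i),O)$, and we apply $h$.

In case 3, Corollary \ref{cor:metric} gives, for every client $u$,
\[
d(b_q,o_q)\le d(u,b_q)+d(u,o_q)\le2d(u,o_q)+2d(\sigma_q(u),o_q).
\]
Averaging over $u$ shows that $d(i,b_q)\le d(i,o_q)+\frac4n\sum_ud(u,o_q)$ for all $i$ and $q$. Since $g$ is a monotone norm, $f(i,B)\le f(i,O)+\frac4n\sum_uf(u,O)$. Apply $h$ and use \eqref{eq:mean}.
\end{proof}

\section{Conclusion}

When all clients share an admissible individual cost, a committee can be chosen without knowing that cost, the norm that combines the clients' costs, or the distances. The loss is a factor of $3$, and knowing the distances would not reduce it in the worst case. The committees for different sizes are prefixes of one ranking.

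Several questions remain. Under a matroid constraint, the best ordinal factor for all pairs of monotone symmetric norms lies between $3$ and $5$, and we have not determined it. The output of \textsc{Partner Trading} can depend on the order of its steps, so it would be useful to identify a natural anonymous version. Finally, we have assumed that rankings are reported truthfully, and have not studied incentives.

\appendix

\section{Two More Pairs with Known Distances}\label{app:pairs}

Theorem \ref{thm:pair} settles one of the pairs left open in \cite{HA}. A short replacement argument settles two others. The bounds in \cite{HA} were $[\sqrt2,2]$ for \cms\ and \cmm, and $[1+\sqrt2,3]$ for \css\ and \cmm.

\begin{theorem}
For every $k$, the objectives \css\ and \cmm\ are $(1+\sqrt2)$-compatible, and the objectives \cms\ and \cmm\ are $\sqrt3$-compatible. For the second pair, no smaller constant works for all $k$.
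\end{theorem}
\begin{proof}
Let $A$ be optimal for \cmm. If its value is $0$, then $A$ is optimal for all three objectives. Otherwise scale so that $\cmm(A)=1$.

Given a committee $B$ and $\alpha>1$, call $b\in B$ \emph{remote} if $d(i,b)>\alpha$ for some client $i$. Remote members lie in $B\setminus A$, so we can replace them by distinct members of $A\setminus B$. The resulting committee $B'$ has $\cmm(B')\le\alpha$. Suppose that all clients are within distance $\alpha-1/\alpha$ of one another. Then a remote member is at distance more than $1/\alpha$ from every client, while its replacement is within distance $1$ of every client. In that case each client's total distance to $B'$ is at most $\alpha$ times its total distance to $B$.

For the first pair, let $B$ be optimal for \css\ and let $\alpha=1+\sqrt2$. Since $\cmm(A)=1$, any two clients are within distance $2=\alpha-1/\alpha$. So $B'$ works.

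For the second pair, let $B$ be optimal for \cms, with value $k\mu$, and let $\alpha=\sqrt3$. If $\mu\ge1/\sqrt3$, then $A$ works, because $\cms(A)\le k$. Otherwise any two clients are within distance $2\mu<2/\sqrt3=\alpha-1/\alpha$. So $B'$ works.

For the lower bound, take clients $1,\dots,k$ and facilities $b_1,\dots,b_k$, with $d(i,b_i)=3$ and $d(i,b_t)=1$ for $t\ne i$. Add a set $A$ of $k$ facilities at distance $\sqrt3$ from every client. Every committee other than $A$ has \cmm\ value $3=\sqrt3\cdot\cmm(A)$. The committee $A$ has \cms\ value $\sqrt3\,k$, while $\{b_1,\dots,b_k\}$ has value $k+2$. Let $k\to\infty$.
\end{proof}

\end{document}
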